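# Finite causal descriptions that need infinite hidden state

Claude

*Autonomous unpublished manuscript*

### Undecidability beyond the acyclic criterion for causal value quotients

Research preprint

## Abstract

Let $G$ be a finite deterministic system on a loopless graph $D$, with at least two values per coordinate, and let $I$ be a set of retained coordinates. A *realization* of $G$ is a system on the same graph that is uniquely solvable under every point intervention and maps onto $G$ by merging values outside $I$. Autio's graph criterion identifies the finitely realizable systems when $D-I$ is acyclic. We show that no algorithmic description extends to all graphs.

On one fixed nine-vertex graph, with one retained five-valued coordinate, we attach a system to every Wang tile set. It has a realization exactly when the tiles tile the plane, and a finite realization exactly when they tile it periodically. Realizability is therefore undecidable, and the smallest finite realization has no computable size bound. One system, with at most 55 values per coordinate, has a countable realization but no finite one. Another has a countable realization but no computable one.

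In these examples $D-I$ has four disjoint cycles, and a directed walk meets at most two of them. The number two is optimal: if every walk in $D-I$ meets at most one cycle, realizable systems have finite realizations of explicitly bounded size, and realizability is decidable.

**Keywords.** Causal abstraction; simple structural causal model; value quotient; hidden state; Wang tiles; undecidability.

## 1 Question, motivation and contribution

A coarse model with several equilibria may still describe a fine system that has only one, since merging values can create equilibria. This paper asks whether one can recognize the coarse models that arise in this way, and how much hidden state they require.

### 1.1 The inverse question

Autio [1] studies finite *simple* systems, those with one solution under each point intervention. His Theorem 3.1 says that a coordinatewise quotient preserves simplicity for all compatible mechanisms precisely when the partially merged coordinates induce an acyclic graph. On such graphs the quotients of simple systems are completely described: they are the simple systems.

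On any other graph, his counterexample uses three states per cycle vertex to produce one spurious equilibrium. Simplicity is then too strong a requirement on the coarse model. A natural improvement would replace it by a weaker test that exactly describes the quotients of simple systems, and would bound the number of fine states needed.

We locate the limit of this improvement in terms of *feedback depth*, the number of merged cycles that one walk can meet.

| Depth | Realizability | States per coordinate, if a finite realization exists |
|---|---|---|
| 0 | Equivalent to simplicity ([1] in the finite case) | No hidden state needed |
| 1 | Decidable (Theorem 5.1) | Explicit bound |
| 2 | Undecidable on a fixed graph (Corollary 4.1) | No computable bound |

### 1.2 Earlier work, and what is added

Simple structural causal models are due to Bongers et al. [2]. Rubenstein et al. [3] and Beckers and Halpern [4] define when one given model abstracts another. Madaleno, Pereira and Markham [5] coarsen cyclic linear models by grouping variables. In our problem the variables stay fixed, values are merged as in [1], and the fine model is unknown.

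The ingredients of the reduction have precedents. Encoding tilings by a binary relation and a successor function goes back to Kahr, Moore and Wang [6]. Pnueli and Rosner [7] showed that components with incomparable information make distributed synthesis undecidable. The closest result in method is Li's undecidability theorem for network coding with some alphabet sizes fixed [8]. Li also reduces from periodic tiling, and obtains a torus as a product of two cycles. His networks are acyclic, vary with the instance, and carry decoding requirements. Our device for excluding an unwanted equilibrium, a hidden bit reversed around a cycle, comes from [1, Section 3.2].

The contribution here is that unique solvability under intervention, together with a prescribed quotient, can enforce a tiling on a single nine-vertex graph. We also prove that smaller feedback depth cannot do so. We know of no earlier undecidability result for this realization problem.

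## 2 Realizations, feedback depth and tilings

Let $D$ be a loopless directed graph on a finite set $V$. A *system on $D$* is a map $F:X\to X$, where $X=\prod_{i\in V}X_i$ and each $F_i$ depends only on the parents of $i$. A point intervention clamps a set $B\subseteq V$ to chosen values. Its solutions are the states that take those values and satisfy $x_i=F_i(x)$ at every *free* coordinate $i\notin B$. The system is *simple* if each intervention, including the empty one, has exactly one solution.

A *coarse system* is a system $G$ on $Y=\prod_iY_i$ with $2\le|Y_i|<\infty$. Fix $I\subseteq V$ and put $P=V\setminus I$.

**Definition 2.1.** A *realization* of $G$ on $(D,I)$ is a simple system $F$ on $D$, with surjections $q_i:X_i\to Y_i$, such that $q_i$ is injective for $i\in I$ and, for $q=\prod_iq_i$,

$$q_iF_i=G_iq\qquad(i\in V).\tag{1}$$

Its *size* is $\max_i|X_i|$, which may be infinite. Write $\mu(G)$ for the least finite size, with $\mu(G)=\infty$ if there is no finite realization.

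We identify $X_i$ with $Y_i$ for $i\in I$. For $i\in P$, one can always make $q_i$ noninjective by adding a duplicate state that is read like the original and is never output. Thus $P$ may be taken to be exactly the set of partial coordinates in [1].

**Definition 2.2.** The *feedback depth* of $(D,I)$ is the largest number of distinct directed cycles of $D[P]$ that share a vertex with a single directed walk in $D[P]$.

Depth zero means that $D[P]$ is acyclic. Depth at most one means that its cycles are disjoint and no path in $D[P]$ leads from one to another.

A *Wang tile set* $T$ is a finite nonempty set of unit squares with coloured sides. Tiles are not rotated, and adjacent sides must agree. We index the cells of the square grid by

$$\Lambda=\{(i,j)\in\mathbb Z^2:i\equiv j\pmod 2\},$$

where $(1,1)$ is the step east and $(-1,1)$ is the step north. Every adjacency joins a cell with even coordinates to one with odd coordinates.

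For $\delta\in\{\pm1\}^2$, let $R_\delta\subseteq T^2$ consist of the pairs that may occupy cells $z$ and $z+\delta$. A *tiling* is a map $\omega:\Lambda\to T$ with $(\omega(z),\omega(z+\delta))\in R_\delta$ for all $z,\delta$. It is *periodic* if it has two independent periods.

Let $\pi(T)$ be the least $N$ such that some tiling has periods $(2p,0)$ and $(0,2r)$ with $1\le p,r\le N$, or $\infty$ if there is none. It is finite exactly when a periodic tiling exists.

We use four known facts.

- **(T1)** If $T$ tiles arbitrarily large squares, it tiles the plane. This is compactness; see [11, Lemma 2].
- **(T2)** No always-halting algorithm accepts every tile set with a periodic tiling and rejects every tile set with no tiling. This is Gurevich and Koryakov's strengthening [10] of Berger's theorem [9].
- **(T3)** An explicit set of eleven tiles admits a tiling but no periodic tiling [11].
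- **(T4)** Some tile set admits a tiling but no computable tiling [12].

## 3 The tiling theorem

Let $D_9$ have vertices $c$ and $u_k,v_k,s_k,t_k$ for $k\in\{0,1\}$. For each $k$, its arrows are

$$
\begin{gathered}
u_{1-k}\to u_k,\qquad v_{1-k}\to v_k,\qquad s_k\rightleftarrows t_k,\qquad u_k,v_k\to t_k,\\
c\to u_k,v_k,t_k,\qquad u_k,v_k,s_k\to c.
\end{gathered}
$$

Take $I=\{c\}$. The cycles of $D_9[P]$ are the two *counters* $\{u_0,u_1\}$, $\{v_0,v_1\}$ and the two *selectors* $\{s_0,t_0\}$, $\{s_1,t_1\}$. The feedback depth is two.

**Theorem 3.1.** *From a Wang tile set $T$ one can compute a coarse system $G_T$ on $D_9$, with five values at $c$ and at most $\max\{20,5|T|\}$ at each other coordinate, such that on $(D_9,\{c\})$:*

*(i) $G_T$ has a realization if and only if $T$ tiles the plane. In that case it has a countable realization.*

*(ii) $G_T$ has a finite realization if and only if $T$ tiles the plane periodically. In that case*

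$$\pi(T)\le\mu(G_T)\le\max\{15\pi(T)+5,\ 10|T|\}.\tag{2}$$

The hidden states of the counters will serve as the two coordinates of a cell. Each selector must choose a tile while seeing only its own cell. If the cells are adjacent and the tiles do not match, the feedback through $c$ becomes inconsistent. Interventions can also impose mismatched tiles directly, so this feedback must be uniquely solvable whenever any part of it is clamped. Arithmetic modulo five provides both properties.

### 3.1 Construction: two counters, two selectors and one test

Let $\Phi=\mathbb Z/3\mathbb Z\cup\{*\}$, with $*+1=*$, and put

$$Y_c=\mathbb F_5,\qquad Y_{u_k}=Y_{v_k}=\Phi\times\mathbb F_5,\qquad Y_{s_k}=Y_{t_k}=T\times\mathbb F_5.$$

In a given state, write $\varphi(w)$ for the *phase* of a counter vertex $w$ and $\tau(w)$ for the *tile* of a selector vertex. In both cases call the second component the *echo* $e(w)$. We also write $c$ for the value at $c$.

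Fix a default tile $\tau_*\in T$ and define

$$
\begin{aligned}
G_{u_k}&=(\varphi(u_{1-k})+1,\ c),\\
G_{v_k}&=(\varphi(v_{1-k})+1,\ c),\\
G_{s_k}&=(\tau(t_k),\ e(t_k)),\\
G_{t_k}&=\begin{cases}(\tau_*,\ c)&\varphi(u_k)=*\text{ or }\varphi(v_k)=*,\\(\tau(s_k),\ c)&\text{otherwise.}\end{cases}
\end{aligned}\tag{3}
$$

A state has *direction* $(\alpha,\beta)\in\{\pm1\}^2$ if no phase is $*$ and

$$\varphi(u_1)-\varphi(u_0)\equiv\alpha,\qquad\varphi(v_1)-\varphi(v_0)\equiv\beta\pmod3.$$

A state has at most one direction. When it has one, define the *leading* vertex $u^+$ to be $u_1$ if $\alpha=1$ and $u_0$ if $\alpha=-1$. Define $v^+$ from $\beta$ in the same way.

The state has a *mismatch* if it has a direction $\delta$ and $(\tau(s_0),\tau(s_1))\notin R_\delta$. Set

$$
G_c=\begin{cases}1-e(u^+)-e(v^+)-e(s_0)-e(s_1)&\text{if there is a mismatch},\\0&\text{otherwise.}\end{cases}\tag{4}
$$

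Equations (3) and (4) define $G_T$, which is a system on $D_9$.

### 3.2 Sufficiency: hide a position in each counter

*Proof of the two "if" statements and the upper bound.* Let $\omega$ be a tiling. If it has periods $(2p,0)$ and $(0,2r)$, put $A^u=\mathbb Z/6p\mathbb Z$ and $A^v=\mathbb Z/6r\mathbb Z$. For an arbitrary tiling, put $A^u=A^v=\mathbb Z$. In either case $\omega(a,b)$ is well defined for $a\in A^u$ and $b\in A^v$ of equal parity.

Let $A^u_k$ and $A^v_k$ be the elements of parity $k$. Set

$$
\begin{gathered}
X_c=\mathbb F_5,\qquad X_{u_k}=(A^u_k\cup\{*\})\times\mathbb F_5,\qquad X_{v_k}=(A^v_k\cup\{*\})\times\mathbb F_5,\\
X_{s_k}=X_{t_k}=T\times\mathbb F_5\times\{0,1\}.
\end{gathered}
$$

Call the first component at a counter vertex its *position*. The quotient reduces positions modulo three, fixes $*$, and deletes the selector bits. It is surjective because each parity class meets every residue modulo three.

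The fine mechanisms are as follows.

- A counter vertex outputs its partner's position plus one, with echo $c$.
- The vertex $s_k$ copies the whole state of $t_k$.
- The vertex $t_k$ outputs the tile and echo prescribed by (3). Its *target* is $\theta_k=\omega(a,b)$, where $a,b$ are the positions of $u_k,v_k$, or $\theta_k=\tau_*$ if either position is $*$. It outputs bit $0$ if $\tau(s_k)=\theta_k$. Otherwise it outputs the complement of the bit of $s_k$.
- Finally, $F_c=G_cq$.

This is a system on $D_9$ satisfying (1). Fix any point intervention. We solve its equations in three stages, none of which uses an unknown from a later stage.

*Positions.* If a counter has a clamped vertex, both of its positions are determined. If both vertices are free, a position $a$ must satisfy $a=a+2$. The only solution is then $*$ at both vertices.

*Tiles and bits.* If a selector has a clamped vertex, its tiles and bits are determined. If both vertices are free, their bits agree, which forces $\tau(s_k)=\theta_k$. Both tiles are therefore $\theta_k$ and both bits are zero. These values do satisfy the equations, including when a position is $*$.

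*Echoes and $c$.* The first two stages determine the direction, if any, and whether there is a mismatch. Call a counter vertex *live* if it is free. Call $s_k$ live if both $s_k$ and $t_k$ are free. At these six vertices, the echo equals $c$ when the vertex is live and is fixed by the intervention otherwise. The echo of $t_k$ is likewise $c$ or a clamped value.

It remains to determine $c$. This is immediate if $c$ is clamped or there is no mismatch. Otherwise let $h$ be the number of live vertices among $u^+,v^+,s_0,s_1$.

Suppose $h=4$. Since the leading vertices are free, each has position one more than its partner. The position pair of $(u_1,v_1)$ is thus that of $(u_0,v_0)$ plus the direction. Since both selectors are free, they carry the tiles of $\omega$ at these two cells. Those tiles match, a contradiction.

Hence $h\le3$, and (4) takes the form

$$(1+h)c=\text{constant}\qquad\text{in }\mathbb F_5.$$

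It has exactly one solution, so $F$ is simple.

The state sets are countable. In the periodic case their sizes are $5$, $15p+5$, $15r+5$ and $10|T|$. □

### 3.3 Necessity: recover a tiling from interventions

*Proof of the two "only if" statements and the lower bound.* Let $(F,q)$ be any realization. Phases, tiles and echoes of fine states are read through $q$. Because $c$ is retained, there is only one fine state above $c=0$.

Choose $a_0\in X_{u_0}$ and $b_0\in X_{v_0}$ of phase zero. With vertex subscripts read modulo two, define

$$a_{i+1}=F_{u_{i+1}}(a_i,\ c=0),\qquad b_{j+1}=F_{v_{j+1}}(b_j,\ c=0).\tag{5}$$

By (1), the phases of $a_i$ and $b_j$ are $i$ and $j$ modulo three.

Put $\Lambda_+=\{(i,j)\in\Lambda:i,j\ge0\}$. Take $(i,j)\in\Lambda_+$ of parity $k$. The only outside inputs of selector $k$ are $u_k$, $v_k$ and $c$. Give them the values $a_i$, $b_j$ and $0$. Simplicity, applied with all vertices outside the selector clamped, shows that its two equations have exactly one solution. Let $\omega(i,j)$ be the tile of $s_k$ in that solution. It depends only on $(k,a_i,b_j)$.

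We check that adjacent tiles match. Let $z=(i,j)$ be even and $z'=(i+\alpha,j+\beta)$, with both cells in $\Lambda_+$. Put

$$i^-=\min(i,i+\alpha),\qquad j^-=\min(j,j+\beta).$$

Clamp $u_{i^-}$ to $a_{i^-}$ and $v_{j^-}$ to $b_{j^-}$. Leave the other seven vertices free, and consider the solution.

Each free counter vertex has phase one more than its partner. The direction is therefore $(\alpha,\beta)$, and the free counter vertices are the leading ones. By (1) and (3), all four echoes in (4) equal $c$. A mismatch would give

$$c=1-4c=1+c,$$

which is impossible. So there is no mismatch, and $c=0$.

By (5), the free counter vertices now have the fine values $a_{i^-+1}$ and $b_{j^-+1}$. The two selectors thus receive exactly the inputs used to define $\omega(z)$ and $\omega(z')$. By uniqueness they carry those tiles. Since there is no mismatch,

$$(\omega(z),\omega(z'))\in R_{(\alpha,\beta)}.$$

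Thus $\omega$ tiles $\Lambda_+$. This region contains arbitrarily large squares of the grid, so (T1) gives a tiling of the plane.

Now suppose the realization has finite size $N$. Two of $a_0,a_2,\dots,a_{2N}$ coincide. By (5), there is $1\le p\le N$ with $a_{i+2p}=a_i$ for all large $i$. Similarly there is $1\le r\le N$ with $b_{j+2r}=b_j$ for all large $j$. For each $(i,j)\in\Lambda$, the value

$$\omega'(i,j)=\omega(i+2pM,\ j+2rM)$$

is independent of $M$ once $M$ is large. The map $\omega'$ is a tiling with periods $(2p,0)$ and $(0,2r)$. Hence $\pi(T)\le N$. □

## 4 Three consequences for the nine-vertex graph

All realizations in this section are on $(D_9,\{c\})$.

**Corollary 4.1.** *No always-halting algorithm, given the tables of a coarse system, accepts all systems with a finite realization and rejects all systems with no realization. In particular, finite realizability and realizability are both undecidable. There is no computable function $f$ with $\mu(G)\le f(|Y|)$ for every finitely realizable $G$.*

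*Proof.* Such an algorithm, applied to $G_T$, would contradict (T2). Given a computable $f$, one could decide finite realizability by testing all systems and quotient maps of size at most $f(|Y|)$. □

A finite realization is itself a checkable certificate. Consequently there is no sound and complete system of finite, mechanically checkable certificates for its absence. Searching for both kinds of certificate at once would decide the problem.

**Corollary 4.2.** *There is an explicit coarse system with nine coordinates, each having at most 55 values, that has a countable realization and no finite realization.*

*Proof.* Apply Theorem 3.1 to the eleven tiles of (T3). □

Call a realization *computable* if its state sets are decidable sets of integers and its maps $F_i,q_i$ are computable. The proof in Section 3.3 computes only a quadrant of a tiling. Folding the plane into that quadrant gives a stronger failure.

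**Proposition 4.3.** *Some coarse system has a countable realization and no computable realization.*

*Proof.* Take $T$ from (T4). Let $\widehat T$ consist of the quadruples $(\tau^{\varepsilon,\zeta})$ of tiles indexed by $\varepsilon,\zeta\in\{\pm1\}$. Put $(\tau,\tau')\in\widehat R_{(\alpha,\beta)}$ when

$$(\tau^{\varepsilon,\zeta},\tau'^{\,\varepsilon,\zeta})\in R_{(\varepsilon\alpha,\zeta\beta)}\qquad\text{for all }\varepsilon,\zeta.$$

Every adjacent pair of cells lies in a closed quadrant. The formula $\widehat\omega(i,j)^{\varepsilon,\zeta}=\omega(\varepsilon i,\zeta j)$ therefore identifies tilings $\omega$ with the maps $\widehat\omega:\Lambda_+\to\widehat T$ that obey $\widehat R$ and two *axis conditions*: $\widehat\omega(0,j)$ is independent of $\varepsilon$, and $\widehat\omega(i,0)$ is independent of $\zeta$.

Apply Section 3.1 to $\widehat T$ and $\widehat R$, with two changes.

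- Give $u_0$ and $v_0$ an additional phase $\circ$. It counts as zero in all arithmetic and is never output.
- In a state with a direction, also declare a mismatch if $\varphi(u_0)=\circ$ and $\tau(s_0)$ depends on $\varepsilon$, or if $\varphi(v_0)=\circ$ and $\tau(s_0)$ depends on $\zeta$.

To obtain a countable realization, fold a tiling and use Section 3.2 with nonnegative integer positions. Map position zero to $\circ$ and positive positions to their residues. Position zero is never output, so (1) holds. If $h=4$, the selectors carry adjacent values of $\widehat\omega$, and the axis conditions also exclude the new mismatches. The rest of the simplicity proof is unchanged.

Conversely, given a realization, run Section 3.3 from states $a_0,b_0$ of phase $\circ$. It produces a map $\widehat\omega$ obeying $\widehat R$. Every axis cell $z$ is even, and the absence of a mismatch in the intervention for $z$ and $z+(1,1)$ gives the axis conditions at $z$.

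If the realization is computable, so are the sequences (5). Each selector solution can then be found by exhaustive search, which halts because a solution exists. Thus $\widehat\omega$ is computable and unfolds to a computable tiling, contrary to (T4). □

## 5 Feedback that keeps realizations finite

The reduction uses merged cycles that feed other merged cycles. When the cycles are disjoint and none feeds another, every realization can be replaced by a bounded one.

**Theorem 5.1.** *Suppose $(D,I)$ has $n$ vertices and feedback depth at most one. If a coarse system $G$ has any realization, finite or infinite, then*

$$\mu(G)\le|Y|^{2^n}.$$

*Realizability is therefore decidable on this class. At depth zero, $G$ is realizable exactly when it is simple.*

*Proof.* Let $(F,q)$ be a realization. Let $U$ consist of the vertices of $P$ that lie on no cycle of $D[P]$ but can reach one within $D[P]$. Let $W$ be the remaining vertices of $P$ on no such cycle. Both $D[U]$ and $D[W]$ are acyclic. Throughout this proof, "cycle" means a cycle of $D[P]$.

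The depth assumption has two consequences. First, every parent of a vertex $i\in U$ lies in $U\cup I$. Indeed, a parent in $P$ can reach a cycle. If it also lay on a cycle, the two cycles would coincide, putting $i$ on a closed walk. Second, each cycle $K$ is chordless, and its set $\partial K$ of outside parents lies in $U\cup I$. A chord, or a parent on another cycle, would give depth at least two.

We construct a finite realization $(F',q')$.

*Coordinates off the cycles.* For $i\in I\cup W$, put $X'_i=Y_i$, $q'_i=\mathrm{id}$ and $F'_i=G_iq'$. Process $U$ in topological order. For $i\in U$, let $X'_i\subseteq X_i$ consist of one representative of each coarse value, together with all outputs of $F_i$ on the sets already chosen for its parents. Let $F'_i,q'_i$ be the restrictions of $F_i,q_i$.

*Coordinates on a cycle.* Write a cycle as $K=(1,\dots,\ell)$ in cyclic order, and put $E_K=\prod_{j\in\partial K}X'_j$. For $b\in E_K$, let $\sigma_K(b)\in Y_K$ be the image of the unique solution of the $F$-equations on $K$ with inputs $b$.

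Give vertex $k$ the states

$$(y_k,\rho_k,\epsilon_k)\in Y_k\times(Y_K\times E_K)\times\{0,1\},$$

and let $q'_k$ be the first projection. Its mechanism has three parts.

- The coarse value is $G_kq'$.
- The record $\rho_k$ starts from a fixed default if $k=1$, and from $\rho_{k-1}$ otherwise. The vertex overwrites entry $k$ with the coarse value just computed, and the entries of its outside parents with their states.
- For $k>1$, the bit copies $\epsilon_{k-1}$. Vertex $1$ outputs bit $0$ if $\rho_\ell=(\sigma_K(b'),b')$ for some $b'\in E_K$, and $1-\epsilon_\ell$ otherwise.

Suppose all of $K$ is free, with inputs $b$. Any solution has $\rho_\ell=(y_K,b)$ and equal bits. This forces $y_K=\sigma_K(b)$ and all bits zero. Conversely, $\sigma_K(b)$ solves the coarse equations by (1), and it determines the records. So the new cycle has exactly one solution, with the same coarse image as the old one.

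The system $F'$ is on $D$ and satisfies (1).

*Simplicity.* Fix an intervention on $F'$. Choose an intervention on $F$ with the same clamped vertices, the same values on $U\cup I$, and the same coarse values elsewhere.

Form a *reduced system* whose unknowns are states in $X'_i$ for $i\in U$ and coarse values for $i\notin U$. Besides the clamps, its equations are:

- $F_i$ at each free vertex of $U$;
- $y_K=\sigma_K(x_{\partial K})$ on each wholly free cycle;
- $G_i$ at every other free vertex.

For both $F$ and $F'$, projection is a bijection from solutions of the intervention to reduced solutions. To see this, note first that a solution projects to a reduced solution. For $F$ this uses $x_i\in X'_i$ on $U$, which follows by topological induction.

Conversely, a reduced solution fixes the fine values on $U\cup I$. Each wholly free cycle then has one fine solution. Each other cycle breaks into chains, which are evaluated from their clamps. Finally $W$ is evaluated in topological order. The definition of $\sigma_K$ and equation (1) show that the resulting coarse values are the prescribed ones. The free equations on $I$ hold by injectivity. Thus each reduced solution has exactly one lift.

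Since $F$ is simple, so is $F'$. At depth zero, $U$ is empty and $F'=G$. Conversely, a simple $G$ realizes itself.

*Size.* Put $m=|Y|\ge2$, and suppose there is a cycle. Let $\Pi_j$ be the product of the sizes of the first $j$ new state sets in $U$, with $\Pi_0=1$. The next set has size at most $m+m\Pi_j\le m^2\Pi_j$. Hence

$$\Pi_j\le m^{2^{j+1}-2}.$$

Since $|U|\le n-2$, each cycle vertex has at most

$$2\,|Y_k|\,|Y_K|\,|Y_I|\,\Pi_{|U|}\le m^3\,\Pi_{|U|}\le m^{2^{n-1}+1}\le m^{2^n}$$

states. The other coordinates satisfy the same bound. Exhaustive search up to this size decides realizability. □

## 6 Limits, and the role of each hypothesis

**The retained coordinate and the missing arrows both matter.** Relaxing either restriction removes the obstruction from these examples.

**Proposition 6.1.** *Suppose every $R_\delta$ is nonempty. Then $G_T$ has a realization of size at most $\max\{20,10|T|\}$ in each of the following settings:*

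*(a) on $D_9$, with no coordinate retained;*

*(b) with $c$ retained, after adding the four arrows $u_{1-k},v_{1-k}\to t_k$.*

*Proof.* Choose $(\tau_0^\delta,\tau_1^\delta)\in R_\delta$ for each $\delta$. In Section 3.2, use the phases themselves as positions. The equation $a=a+2$ still forces $a=*$. Let $\delta$ be the direction, or $(1,1)$ if there is none. Replace the target $\omega(a,b)$ by $\tau_k^\delta$, keeping the default $\tau_*$ when a position is $*$.

In (b), $t_k$ computes $\delta$ from its parents. In (a), $c$ computes $\delta$ as a hidden component, which $t_k$ reads. This component is determined directly after the positions, and the remaining stages proceed as before. When $c$ is free, $h=4$ again excludes a mismatch. □

In particular, these coarse systems have a solution under every point intervention: lift the clamps and project the fine solution. A tile set with an empty $R_\delta$ cannot tile, and this is easy to check. So Corollary 4.1 holds even for coarse systems promised to be solvable under all interventions.

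**No unused arrows are needed.** If $|T|\ge2$ and some pair of tiles fails to match, $G_T$ depends on every arrow of $D_9$. For arrows into $c$, use the mismatch in both orders and vary the echoes in (4). For the others, inspect (3). The realizations are then only being asked to respect the dependency graph of the coarse model.

**A given finite system is a different problem.** If $F$ and $q$ are supplied as finite tables, simplicity of the quotient can be checked by enumeration. Our undecidability result concerns the existence of $F$. It does not settle the efficiency questions about a given system raised in [1, Section 8].

**The depth threshold concerns classes of graphs.** All pairs $(D,I)$ of depth at most one have a decidable realization problem, and one pair of depth two does not. We do not claim undecidability for every pair of depth two, or that nine vertices and five retained values are minimal.

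## 7 What remains of the preservation question

A coarse model can be finite, solvable under every intervention, and the exact quotient of a simple system, while every such system with the same graph and retained coordinates is infinite. Finiteness of the fine model is therefore a substantive assumption at feedback depth two. At smaller depth it excludes no coarse model.

Two questions are left open here. Is realizability decidable when the only retained coordinate is Boolean? Is there a graph criterion identifying exactly the pairs $(D,I)$ with a decidable realization problem?

**Status.** The proofs use no computer calculation of their own. Their external inputs are the tiling facts (T1)–(T4).

## References

[1] P. M. Autio. Reciprocity without losing causality: A sharp graph criterion for finite causal value quotients. Research preprint, version 1, 7 November 2026.

[2] S. Bongers, P. Forré, J. Peters and J. M. Mooij. Foundations of structural causal models with cycles and latent variables. *Annals of Statistics* 49(5) (2021), 2885–2915.

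[3] P. K. Rubenstein et al. Causal consistency of structural equation models. *UAI* (2017). arXiv:1707.00819.

[4] S. Beckers and J. Y. Halpern. Abstracting causal models. *AAAI* 33 (2019), 2678–2685.

[5] F. Madaleno, F. C. Pereira and A. Markham. Coarsening linear non-Gaussian causal models with cycles. Preprint (2026). arXiv:2605.10163.

[6] A. S. Kahr, E. F. Moore and H. Wang. Entscheidungsproblem reduced to the ∀∃∀ case. *Proceedings of the National Academy of Sciences* 48 (1962), 365–377.

[7] A. Pnueli and R. Rosner. Distributed reactive systems are hard to synthesize. *FOCS* (1990), 746–757.

[8] C. T. Li. The undecidability of network coding with some fixed-size messages and edges. Preprint (2021). arXiv:2109.08991. See Theorem 1 and Section III-F.

[9] R. Berger. The undecidability of the domino problem. *Memoirs of the American Mathematical Society* 66 (1966).

[10] Yu. Sh. Gurevich and I. O. Koryakov. A remark on Berger's paper on the domino problem. *Siberian Mathematical Journal* 13(2) (1972), 319–321.

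[11] E. Jeandel and M. Rao. An aperiodic set of 11 Wang tiles. *Advances in Combinatorics* (2021). See Lemma 2 and Theorem 3 of arXiv:1506.06492.

[12] D. Myers. Nonrecursive tilings of the plane. II. *Journal of Symbolic Logic* 39(2) (1974), 286–294.
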